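\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\DD}{\ensuremath{\mathsf{DD}}}
\newcommand{\MLi}{\ensuremath{\mathcal{ML}(\DD)}}
\newcommand{\MLC}{\ensuremath{\mathcal{MLC}}}
\newcommand{\MLCi}{\ensuremath{\mathcal{MLC}(\DD)}}
\newcommand{\HL}{\ensuremath{\mathcal{H}}}
\newcommand{\A}{\ensuremath{\mathsf{A}}}
\newcommand{\D}{\ensuremath{\mathsf{D}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\PS}{\textup{\textsc{PSpace}}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}
\newcommand{\NEXPT}{\textup{\textsc{NExpTime}}}
\newcommand{\NTWO}{\textup{\textsc{N2ExpTime}}}
\newcommand{\NTHREE}{\textup{\textsc{N3ExpTime}}}

\begin{document}
\title{Modal Models in Which Every World\\ Has a Definite Description}
\author{Claude}
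\date{Autonomous unpublished manuscript}
\titlerunning{Modal Models in Which Every World Has a Definite Description}
\institute{}
\maketitle

\begin{abstract}
We study whether a modal formula has a model in which every world is picked out
by a definite description over a given finite vocabulary. For multimodal logic
without converse, extended with definite description and global counting
operators, we prove that this problem is decidable: if there is such a model,
then there is a finite one of doubly exponential size. The problem is
\NEXPT-hard already for basic modal formulas. It is \NEXPT-complete if the
descriptions occurring in the formula use only the given vocabulary and the only
other global operator is the universal modality. Over finite models,
decidability extends to a language which can assert and deny that a world has a
description, by means of an operator for indiscernibility. With such operators
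for two vocabularies, finite satisfiability is undecidable.
\end{abstract}

\section{Introduction}

A \emph{definite description} identifies an object by a property which no other
object has~\cite{russell}. In knowledge representation, descriptions are offered
as a substitute for identifiers: instead of an internal key, the user is shown
an expression in a vocabulary that the user understands~\cite{borgida}. This
presupposes that there are enough descriptions, and a specification may well
make that impossible. It may require more objects of some kind than the
vocabulary can tell apart, or it may force a symmetry between two objects. In
this paper we ask whether one can decide if a specification is compatible with
the assumption that \emph{every} object has a description.

Modal operators for definite descriptions were introduced by Wałęga and
Zawidzki~\cite{wz}. In their logic \MLi{}, the formula $@_\varphi\psi$ says that
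exactly one world satisfies $\varphi$ and that this world satisfies $\psi$. They
proved that satisfiability is \EXPT-complete, and \PS-complete for Boolean
descriptions, and they placed \MLi{} strictly between the hybrid logic $\HL(@)$
and the counting logic \MLC{} of~\cite{counting}. Bisimulations for \MLi{} were
studied further in~\cite{walega}, and description logics with definite
descriptions in~\cite{artale21}. A formula of any of these logics speaks about
the finitely many descriptions written in it. The assumption above quantifies
over all descriptions, with no bound on their depth.

Existence of descriptions has been investigated in two other forms. In a given
finite model, it can be checked by partition refinement~\cite{aks}. Given a
theory, one can ask for a single description which denotes a given individual in
all models. This is a form of interpolant existence, and it is decidable for
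many hybrid and description logics~\cite{artale21,artale23}; see~\cite{jkw} for
the construction of interpolants, \cite{jlpw} for the related separability
problems, and~\cite{ktwz} for undecidability in the presence of graded and
converse modalities. To refute the existence of an interpolant, one looks for
models in which certain worlds \emph{are} bisimilar. We need models in which no
two worlds are bisimilar, and the usual constructions do not produce them.
Unravelling creates bisimilar worlds, filtration can destroy the distinctions on
which descriptions rely, and bisimulation contraction merges worlds which the
specification requires to be different.

The closest precedents concern well-founded structures. An acyclic graph without
bisimilar worlds is essentially a family of sets or of terms, and small model
arguments for such families are known from computable set theory~\cite{cfo}, set
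constraints~\cite{cp}, and automata on maximally shared
terms~\cite{charatonik}. There, distinctions are established from the bottom up.
With cycles, the worlds are hypersets~\cite{aczel}, and changing a world in
order to describe it may spoil the descriptions which the change was meant to
use. Disequality of infinite unfoldings is also a known difficulty for tree
automata with global constraints~\cite{ll}.

We call the given vocabulary $\Sigma$ \emph{public}, and we call a model
\emph{$\Sigma$-described} if each of its worlds has a description over $\Sigma$.
We work in the multimodal language \MLCi{}, which has the operators of both
\MLi{} and \MLC{}, and no converse or graded modalities. Our results are the
following.
\begin{enumerate}
\item If an \MLCi-formula has a $\Sigma$-described model, then it has one of
doubly exponential size. Hence the existence of such a model is decidable in
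\NTWO{} (Theorem~\ref{thm:main}). No restriction is placed on $\Sigma$, so the
formula may mention individuals whose names are not public.

\item If all descriptions occurring in the formula are public, and counting is
limited to the universal modality, then exponential size suffices and the
problem is \NEXPT-complete (Theorem~\ref{thm:nexp}). The lower bound holds for
basic modal formulas, whose ordinary satisfiability problem is in \PS{}.

\item Finite satisfiability remains decidable if we add an operator $\D_\Sigma$,
read as `in some other world with the same public properties'
(Theorem~\ref{thm:twin}). With it, a formula can state which worlds have
descriptions and which do not. As a consequence, it is decidable whether a
formula becomes satisfiable under some substitution of public formulas for its
other variables.

\item With such operators for two vocabularies, finite satisfiability is
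undecidable (Theorem~\ref{thm:two}).
\end{enumerate}
For unrestricted formulas, a gap of one exponential between our lower and upper
bounds remains open.

Section~\ref{sec:logic} defines the logic and reduces the problem to one about
graphs. Section~\ref{sec:small}, which is the core of the paper, constructs
small graphs without bisimilar worlds. Section~\ref{sec:complexity} derives the
complexity bounds, Section~\ref{sec:twins} treats the operator $\D_\Sigma$, and
Section~\ref{sec:conclusions} lists open problems.

\section{Logic of Definite Descriptions and Described Models}\label{sec:logic}

Formulas of \MLCi{} are given by
\[
\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\lor\varphi \mid
\Diamond_r\varphi \mid @_\varphi\varphi \mid \exists_{\geq n}\varphi ,
\]
where $p$ is a propositional variable, $r$ is a relation symbol, and $n\geq1$ is
written in binary. A model $\M=(W,(R_r)_r,V)$ interprets variables, Boolean
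connectives, and diamonds as usual. Writing $\varphi^\M$ for the set of worlds
satisfying $\varphi$, we put
\begin{align*}
\M,w&\models @_\varphi\psi &&\text{iff}&& |\varphi^\M|=1
  \text{ and } \varphi^\M\subseteq\psi^\M,\\
\M,w&\models \exists_{\geq n}\varphi &&\text{iff}&& |\varphi^\M|\geq n .
\end{align*}
The universal modality is $\A\varphi=\neg\exists_{\geq1}\neg\varphi$. A nominal
is simulated by a variable $p$ and the conjunct $@_p\top$, so our upper bounds
for \MLCi{} also cover nominals.

A \emph{vocabulary} $\Sigma$ is a finite set of variables and relation symbols.
Its members are \emph{public} and the other symbols are \emph{private}. A
\emph{$\Sigma$-formula} uses public symbols only.

\begin{definition}
A \emph{$\Sigma$-description} of a world $w$ of $\M$ is a $\Sigma$-formula
$\delta$ with $\delta^\M=\{w\}$. A model is \emph{$\Sigma$-described} if all its
worlds have $\Sigma$-descriptions. \emph{Described satisfiability} is the
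problem of checking, given $\varphi$ and $\Sigma$, whether $\varphi$ holds in
some world of a $\Sigma$-described model.
\end{definition}

For example, let $\Sigma$ consist of $r$ and $k$ variables, and let $p$ and $q$
be private. Then $\A(p\to\Box_r\bot)\land\exists_{\geq n}p$ has a
$\Sigma$-described model if and only if $n\leq2^k$. The formula
\[
@_p(\neg q\land\Diamond_r\top\land\Box_r q)\land @_q(\Diamond_r\top\land\Box_r p)
\]
requires two worlds which see only each other, and it has a $\Sigma$-described
model if and only if $k\geq1$.

By a \emph{graph} we mean a directed graph, possibly infinite, with coloured
worlds and labelled edges. Bisimulations respect colours and
labels~\cite{bdv}. A world is \emph{solitary} if it is bisimilar to no other
world of the graph, and a graph is \emph{reduced} if all its worlds are
solitary. The \emph{$\Sigma$-graph} of a model consists of its public relations,
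with each world coloured by the set of public variables true in it. A formula
starting with $@$ or $\exists_{\geq n}$ has the same truth value in all worlds,
so bisimilar worlds of the $\Sigma$-graph satisfy the same $\Sigma$-formulas.
Thus the $\Sigma$-graph of a $\Sigma$-described model is reduced. For finite
models the converse holds too, by the Hennessy--Milner theorem.

The next definition records what must be preserved when we replace a graph with
a smaller one.

\begin{definition}
A \emph{typed graph} is a graph $M$ in which each world has one of finitely many
\emph{types}, together with a set of worlds called \emph{kings}. The type of a
world determines its colour, and each king is the only world of its type. The
\emph{profile} of a world consists of its type and the set of pairs $(r,t)$ such
that it has an $r$-successor of type $t$. A \emph{replica} of $M$ is a finite
typed graph in which
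\begin{itemize}
\item the same types occur as in $M$, with the same colours,
\item the type of each king of $M$ occurs exactly once, and
\item every world has the profile of some world of $M$.
\end{itemize}
We identify the kings of $M$ with the corresponding worlds of the replica.
\end{definition}

Given $\varphi$, $\Sigma$, and $\M$, we define the \emph{$\varphi$-typing} of
the $\Sigma$-graph of $\M$. For each subformula $\exists_{\geq n}\psi$ of
$\varphi$, choose $\min(n,|\psi^\M|)$ \emph{witnesses} in $\psi^\M$, and make
them kings if $|\psi^\M|<n$. Do the same with $n=2$ for each subformula
$@_\psi\chi$. Each witness gets a type of its own. Two other worlds have the
same type if they agree on all subformulas of $\varphi$ and all public
variables. The number of types is at most exponential in $|\varphi|+|\Sigma|$.

\begin{lemma}\label{lem:transfer}
Every replica $G$ of the $\varphi$-typed $\Sigma$-graph of $\M$ is the
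$\Sigma$-graph of a model in which each world satisfies the same subformulas of
$\varphi$ as the worlds of its type in $\M$.
\end{lemma}
\begin{proof}
Interpret the variables according to types. For a private $r$, put an $r$-edge
between two worlds of $G$ if $\M$ has an $r$-edge between worlds of their types.
We argue by induction on subformulas. For $\Diamond_r$ we use the condition on
profiles if $r$ is public, and the fact that all types occur if $r$ is private.
If $|\psi^\M|\geq n$, then the witnesses for $\exists_{\geq n}\psi$ provide $n$
types satisfying $\psi$, all of which occur in $G$. Otherwise $\psi$ holds only
in kings, and in the same kings in both models. The same argument applies to
$@_\psi\chi$. \qed
\end{proof}

Our task is therefore to find a small reduced replica of a reduced typed graph.

\section{Small Described Models}\label{sec:small}

We start with tools for making worlds solitary. We then treat graphs in which
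kings see only kings, and finally arbitrary graphs.

To \emph{name} a king means to give it a fresh colour. A set of worlds is
\emph{closed} if it contains all successors of its members. A walk
$a_0\to a_1\to\dots\to a_\ell$ is \emph{free} if none of $a_1,\dots,a_\ell$ is a
king.

We will use a variant of partition refinement in which kings can be split off at
prescribed times. A \emph{schedule} $\mu$ is a partial map from kings to
positive integers. The \emph{$n$-class} $\cl_n(w)$ is defined as follows:
$\cl_0(w)$ is the colour of $w$, and
\[
\cl_{n+1}(w)=
\begin{cases}
(\cl_n(w),\,w) & \text{if $w$ is a king with $\mu(w)\leq n$,}\\
(\cl_n(w),\,\{(r,\cl_n(v))\mid w\to_r v\}) & \text{otherwise.}
\end{cases}
\]
Classes can be compared between a graph and its replicas. We write $w\sim_n v$
if $w$ and $v$ have the same $n$-class under the empty schedule; this is the
usual $n$-bisimilarity.

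\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A closed set $U$ in a reduced graph meets at least $\min(|U|,n+1)$
classes of $\sim_n$. In a graph with at most $n$ worlds, $\sim_n$ is
bisimilarity.
\item[(b)] If a solitary world has exactly one predecessor, then this
predecessor is solitary.
\item[(c)] Let $G'$ arise from $G$ by adding worlds and by changing the colours
and outgoing edges of some worlds. If all added and all changed worlds are
solitary in $G'$, then worlds of $G$ which are bisimilar in $G'$ are bisimilar
in $G$. In particular, if $G$ is reduced, then so is $G'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the number of classes in a closed set grows at every step until
$\sim_n$ and $\sim_{n+1}$ coincide on it, and then $\sim_n$ is a bisimulation on
it. For (b), a world bisimilar to the predecessor must see the solitary world.
For (c), distinct bisimilar worlds of $G'$ are unchanged worlds of $G$, so
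bisimilarity in $G'$ restricts to a bisimulation on $G$. \qed
\end{proof}

The first construction lets us modify a graph far below a world without
disturbing the distinctions already made. To \emph{unfold} a free walk
$a_0\to\dots\to a_\ell$, we add new worlds $p_1,\dots,p_{\ell-1}$, and we choose
as $p_\ell$ any world, old or new, of the type of $a_\ell$. For $0<i<\ell$, the
world $p_i$ has the type and the original outgoing edges of $a_i$, except that
the edge to $a_{i+1}$ used by the walk is redirected to $p_{i+1}$. The edge
$a_0\to a_1$ is redirected to $p_1$. These steps create no new profiles.

\begin{lemma}\label{lem:unfold}
Suppose that we simultaneously unfold some free walks of length at least $k$,
starting in distinct worlds, and that we add any further worlds without changing
other edges leaving old worlds. Then, under every schedule, the old worlds keep
their $k$-classes. Moreover, in a walk of length $\ell$, the world $p_i$ has the
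$k$-class of $a_i$ whenever $i+k\leq\ell$.
\end{lemma}
\begin{proof}
We prove both claims for $j$-classes, by induction on $j\leq k$. For $j=0$ they
concern colours only. In the step from $j-1$ to $j$, each relevant redirected
edge leads to some $p_{i+1}$ instead of $a_{i+1}$, where
$(i+1)+(j-1)\leq\ell$. These two worlds have the same $(j-1)$-class. \qed
\end{proof}

The second construction produces worlds with few successors. Let $M$ have at
most $m$ types, and write $t\Rightarrow t'$ if $M$ has an edge from a world of
type $t$ to one of type $t'$. Suppose that, in a graph under construction, a
\emph{default} world of each type has been chosen. A \emph{thin copy} for an
edge $w\to_r w'$ of $M$ is a world of the type of $w$ which has, for each pair
$(r',t)$ in the profile of $w$, an $r'$-edge to the default world of type $t$.
It has at most $m$ successors. We may give it \emph{extra edges}, labelled $r$,
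to any worlds of the type of $w'$ without changing its profile.

A \emph{chain} along $t_0\Rightarrow\dots\Rightarrow t_j$, where $j\geq1$,
consists of thin copies $e_0,\dots,e_{j-1}$ for edges witnessing these steps,
each linked to the next by an extra edge. We call $e_0$ its \emph{head} and
$e_{j-1}$ its \emph{end}. The end may get extra edges to worlds of type $t_j$.
Throughout the section we put $L=100m^2$, so that
\begin{equation}\label{eq:L}
2^L>(L+m+1)^{2m+10}.
\end{equation}

We can now handle closed sets of kings. Worlds which generate small subgraphs
are kept as they are. Every other type leads to $L$ distinguishable worlds, and
we use subsets of these worlds as identifiers.

\begin{theorem}\label{thm:closed}
A reduced typed graph with $m$ types whose set of kings is closed has a reduced
replica with $O(m^7)$ worlds.
\end{theorem}
\begin{proof}
Let $M$ be the graph. In this proof, let $m$ be twice the number of its types,
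and put $B=Lm$. The \emph{cone} of a world is the least closed set containing
it. A world is \emph{small} if its cone has at most $B$ worlds, and \emph{large}
otherwise. Kings are small. We split each type into a small and a large one,
which leaves at most $m$ types. Let $M_t$ be the closed set of all worlds whose
types are reachable from $t$ in zero or more $\Rightarrow$-steps.

From each small type choose $L$ worlds, or all its worlds if there are fewer,
and let $S$ be the union of their cones. Then $|S|\leq B^2$. A large type $t$ is
\emph{easy} if some small type in $M_t$ has at least $L$ worlds, and \emph{hard}
otherwise. If $t$ is hard, then so are all large types in $M_t$. Moreover, $M_t$
then has fewer than $B$ small worlds, and they all belong to $S$. Hence each
large world of $M_t$ has a large successor.

\smallskip\noindent\emph{Filtration of hard types.}
For a hard $t$, let $n_t$ be the least $n$ such that $M_t$ meets at least $B$
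classes of $\sim_n$. We have $1\leq n_t\leq B$ by Lemma~\ref{lem:basic}(a), and
$n_s\geq n_t$ for every hard type $s$ in $M_t$. Choose a set $A_t$ of at most
$2B$ worlds of type $t$ which represents all $\sim_{n_t-1}$-classes of such
worlds, and also $L$ of their $\sim_{n_t}$-classes if there are that many.

Let $G_0$ consist of $S$ and the sets $A_t$, with their outgoing edges from $M$,
where an edge to a world $w$ of a hard type $s$ is redirected to a world of
$A_s$ that is $\sim_{n_s-1}$-equivalent to $w$. We claim that, for $n\leq n_t$,
each $a\in A_t$ has the same $\sim_n$-class in $G_0$ as in $M$. This follows by
induction on $n$: a successor of $a$ either lies in $S$, where nothing has
changed, or has a hard type $s$ with $n-1\leq n_s-1$.

Put $k=2B$. We claim that each large type $t$ leads, in at least one and at most
$m$ steps, to a type $s$ which has $L$ pairwise $\sim_k$-inequivalent worlds in
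$G_0$. We fix such worlds and call them the \emph{sources} for $t$. If $t$ is
easy, we take $L$ worlds of a small type from $S$, and apply
Lemma~\ref{lem:basic}(a) to the union of any two of their cones. If $t$ is hard,
take a hard $t'$ with $t\Rightarrow t'$. Some type $s$ in $M_{t'}$ meets at
least $B/m=L$ classes of $\sim_{n_{t'}}$. This $s$ is hard, and
$n_{t'}\leq n_s\leq k$, so $A_s$ contains the required worlds. In both cases no
type on the path to $s$ is the type of a king, because the kings form a closed
set.

\smallskip\noindent\emph{Adding identifiers.}
Choose the default worlds of small and hard types in $G_0$. For each easy type
$t$, add a chain along its path to the sources, and let the head of this chain
be the default world of type $t$. For each $a$ in each $A_t$, unfold a walk of
length $k$ which starts in $a$ and passes through large worlds of $G_0$. As
$p_k$, take the head of a new chain along the path from the required type to its
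sources. Finally, give the end $e$ of each chain extra edges to a subset $X_e$
of its sources, to be chosen below. The result is a replica $G$ of $M$ with
\[
N\leq B^2+2Bm(k+m)+m^2\leq 8m^3L^2
\]
worlds. Each world has at most $m+1$ successors outside $G_0$. By
Lemma~\ref{lem:unfold}, the worlds of $G_0$ keep their $\sim_k$-classes,
whatever sets $X_e$ we choose.

For an end $e$ and a world $q$, let $\tr_e(q)$ be the set of those sources of
$e$ which are $\sim_k$-equivalent to a successor of $q$. Define $\tr^0_e(q)$ in
the same way, using only successors in $G_0$. Each successor accounts for at
most one source. Thus $\tr_e(q)$ differs from $\tr^0_e(q)$ in at most $m+1$
elements, and $\tr_e(e)$ differs from $X_e$ in at most $m$ elements. The set
$\tr^0_e(q)$ depends only on $X_q$ if $q$ is an end, and on none of our choices
otherwise.

We choose the sets $X_e$ one after another, so that $X_e$ differs from
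$\tr^0_e(q)$ in more than $2m+1$ elements whenever $q$ is not an end or is an
end treated earlier. This is possible, since at most $N(L+1)^{2m+1}$ subsets are
excluded, and this is less than $2^L$ by~\eqref{eq:L}. Then
$\tr_e(e)\neq\tr_e(q)$ for all these $q$, so all ends are solitary in $G$. By
Lemma~\ref{lem:basic}(b), applied backwards along the chains and the unfolded
walks, all worlds outside $S$ are solitary. The set $S$ is closed and carries
the same edges as in $M$, so $G$ is reduced. \qed
\end{proof}

In general the sources may see kings, and we may be unable to tell them apart
before some kings have been made solitary. We will therefore name kings
temporarily and remove the names one by one. When a name is removed, the graph
may already have many more than $2^L$ worlds, so all subsets of the sources may
be in use. The next lemma deals with this by storing an identifier on a new
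cycle.

A \emph{lasso} at a world $x$ consists of distinct non-kings $a_1,\dots,a_j$,
different from $x$, with edges $x\to a_1\to\dots\to a_j\to a_i$ for some $i$,
such that no other edge enters $a_1,\dots,a_j$. The type of the lasso is the
type of $a_i$.

\begin{lemma}\label{lem:lasso}
Let $H$ be a replica of a graph with at most $m$ types, let $H$ have a lasso of
type $t$ at $x$, and let $G$ be the set of worlds outside the lasso. Suppose
that $G$ contains worlds of all types, including $L$ pairwise non-bisimilar
worlds of type $t$. Then, for every $n$, we can replace the lasso with
$O(m|H|+n)$ new worlds and redirect the edge $x\to a_1$ so as to obtain a
replica in which $x$ and all new worlds are solitary. The worlds of $G$ keep
their $n$-classes under every schedule.
\end{lemma}
\begin{proof}
Call the $L$ worlds \emph{sources}, and choose default worlds in $G$. The lasso
shows that there is a cycle $t\Rightarrow\dots\Rightarrow t$ of length at most
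$m$ which avoids the types of kings.

\smallskip\noindent\emph{A new class.}
A \emph{round} over a world $z$ of type $t$ is a chain along this cycle whose
end has extra edges to $z$ and to a set $X$ of sources. Let $c_s$ be the number
of bisimilarity classes of the heads which can be obtained from $a_i$ by $s$
successive rounds, with $c_0=1$. Let $z$ range over representatives of these
classes and $X$ over all sets of sources. The end of the round has at most
$L+m+1$ successors, so its bisimilarity class leaves at most $L+m+1$
possibilities for $z$. Given $z$, it leaves at most $2^{m+1}$ possibilities for
$X$. The class of any other world of the round leaves at most $m+1$
possibilities for the class of the next world. Hence, by~\eqref{eq:L},
\[
c_{s+1}\geq\frac{2^L\,c_s}{(L+m+1)\,2^{m+1}\,(m+1)^m}\geq 2c_s .
\]
So at most $|H|$ rounds give a path $h=q_0\to\dots\to q_b\to a_i$ whose first
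world $h$ is bisimilar to no world of $H$. Add this path to $H$, and let
$k\leq(m+1)|H|$ be the size of the resulting graph. By
Lemma~\ref{lem:basic}(a), $h$ is $\sim_k$-equivalent to no world of $H$.

\smallskip\noindent\emph{A cycle of solitary worlds.}
Consider a walk which starts with $q_b\to a_i$, goes round the loop of the
lasso, and ends in $a_i$, and whose length $\ell$ lies between $3k$ and
$3k+|H|$. Unfold it with $p_\ell=h$, and call the result $H'$. The worlds
outside $H$ now form a cycle of length $\lambda=b+\ell$, and all their other
edges lead to $G$. By Lemma~\ref{lem:unfold}, $h$ is still $\sim_k$-equivalent
to no world of $H$, whereas each world at a distance between $\lambda/3$ and
$2\lambda/3$ from $h$ is $\sim_k$-equivalent to a world of $H$.

Since $H$ is closed and all worlds of the cycle reach $h$, none of them is
bisimilar to a world of $H$. Thus, if two of them are bisimilar, then so are
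their successors on the cycle. In that case the rotations which preserve all
bisimilarity classes form a non-trivial subgroup of $\mathbb Z_\lambda$. Such a
subgroup has an element between $\lambda/3$ and $2\lambda/3$, which is a
contradiction. So all worlds of the cycle are solitary in $H'$. Two of them, $h$
and $h'=p_1$, have type $t$.

\smallskip\noindent\emph{Connecting $x$ to the cycle.}
Let $k'=\max(n,|H'|)$. Unfold a walk from $x$ along the lasso which ends in
$a_j$ and has length between $k'$ and $k'+|H|$. As its last world take a new
copy $e$ of $a_j$, in which the edge to $a_i$ is replaced with edges to $h$ and
$h'$. The worlds of $H'$ keep their $k'$-classes under every schedule. Hence a
world bisimilar to $e$ must have two distinct successors outside $H$, and only
$e$ does. So $e$ is solitary. By Lemma~\ref{lem:basic}(b), so are $x$ and the
worlds between $x$ and $e$. By Lemma~\ref{lem:basic}(c), the worlds of the cycle
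remain solitary. No edge enters the lasso from outside any more, so we can
delete it. \qed
\end{proof}

It remains to choose the kings to be named. Fix a reduced typed graph $M$ with
$m$ types, and a number $K\geq L$ to be specified later. For a king $x$, let
$W_x$ be the set of non-kings reachable from $x$ by free walks. A type is
\emph{$x$-deep} if it occurs at least $L$ times on a single free walk from $x$.
The \emph{$n$-cell} of a world consists of its type and its $n$-class.

We define a schedule by induction on $n\geq1$; this is possible because
$n$-classes depend only on the values of $\mu$ below $n$. For a king $x$ which
is not yet scheduled, we put $\mu(x)=n$ if one of the following conditions
holds.
\begin{description}
\item[Jump:] $W_x$ contains $K$ worlds with the same $(n-1)$-cell and pairwise
distinct $n$-classes.
\item[Deep:] $W_x$ contains $L$ worlds with the same $x$-deep type and pairwise
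distinct $n$-classes.
\end{description}
We fix such worlds and call them the \emph{sources} of $x$. By the first
condition,
\begin{equation}\label{eq:cells}
\text{if $x$ is not scheduled by time $n$, then $W_x$ meets at most $mK^n$
$n$-cells.}
\end{equation}
The next lemma shows that we can stop after polynomially many steps.

\begin{lemma}\label{lem:stop}
There is a time $n^*\geq1$, bounded by a polynomial in $m$ which does not depend
on $K$, with the following property. Let $U$ be the set of kings not scheduled
by time $n^*$, and let $R$ consist of all kings and of the sets $W_x$ for
$x\in U$. Then $|R|\leq m+m^2K^{n^*}$.
\end{lemma}
\begin{proof}
Put $h=mL$, $a=m+m^2L$, and $d=(a(h+1)+1)(h+1)$. As there are at most $m$ kings,
there is an interval $[n_0,n^*]$ with $n_0\geq1$ and
$n^*=n_0+d\leq(m+1)(d+1)$ in which no king is scheduled. Below, $n$ ranges over
this interval.

Call a world of $R$ an \emph{anchor} if it is a king, or if for some $x\in U$ it
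lies in $W_x$ and has an $x$-deep type. Since Condition (Deep) fails for the
kings in $U$, the anchors have at most $a$ different $n$-classes. Anchors have
\emph{rank} $0$. The rank of any other world of $R$ is the greatest number of
worlds, counted with repetitions, on a walk of non-anchors starting in it. Such
a walk continues a free walk from some $x\in U$ and contains no $x$-deep type.
So all ranks are at most $h$.

For each $n$-class $c$ of an anchor, let $\rho(c)$ be the least rank of a
non-anchor of $R$ with $n$-class $c$, or $h+1$ if there is none. Let $\Phi_n$ be
the sum of these numbers. Classes can only split, so $\Phi_n$ is non-decreasing,
and $\Phi_n\leq a(h+1)$. Hence $\Phi_n=\Phi_{n'}$ for some $n$ and $n'=n+h+1$ in
our interval. This has two consequences.
\begin{enumerate}
\item[(i)] Anchors with the same $n$-class have the same $n'$-class.
\item[(ii)] If a non-anchor $u\in R$ has the $n$-class of an anchor $v$, then
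some non-anchor $y\in R$, of rank at most that of $u$, has the $n'$-class of
$v$.
\end{enumerate}
We show, by induction on $i\leq h$, that worlds $u,v\in R$ of rank at most $i$
with the same $(n+i)$-class have the same $n'$-class. For two anchors this is
(i). For two non-anchors, their successors have rank at most $i-1$ and are
matched by $(n+i-1)$-classes. They are therefore matched by $n'$-classes, which
gives the claim. If only $v$ is an anchor, we apply the previous case to $u$ and
the world $y$ from (ii).

Thus $(n+h)$-classes and $(n+h+1)$-classes induce the same partition of $R$. In
it, the kings outside $U$ form singletons, and all other worlds of $R$ have
their successors in $R$. So the partition is a bisimulation, and it is discrete
because $M$ is reduced. The bound on $|R|$ follows from~\eqref{eq:cells}. \qed
\end{proof}

\begin{theorem}\label{thm:general}
Every reduced typed graph with $m$ types has a reduced replica whose size is at
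most exponential in a polynomial of $m$.
\end{theorem}
\begin{proof}
We keep the notation above and stop the schedule at time $n^*$.

\smallskip\noindent\emph{A replica with names.}
Let the \emph{level} of a world $w$ of $M$ be $\infty$ if $w\in R$. Otherwise,
let it be the largest value of $\mu(x)-1$ over the scheduled kings $x$ with
$w\in W_x$, or $0$ if there are none. We refine the typing. Each world of $R$
and each source gets a type of its own. Two other worlds share a refined type if
they have the same level $\ell$ and the same $\ell$-cell. By~\eqref{eq:cells}
and Lemma~\ref{lem:stop}, there are $O(m^2K^{n^*})$ refined types.

Name the scheduled kings and delete their outgoing edges. The graph remains
reduced by Lemma~\ref{lem:basic}(c), and $R$ becomes closed. Apply
Theorem~\ref{thm:closed} with the refined types and with $R$ as the set of
kings. In the resulting graph, give the scheduled kings their old colours, and
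edges according to their refined profiles in $M$. We obtain a replica $C$ of
$M$, for the refined types, with $O((m^2K^{n^*})^7)$ worlds. By
Lemma~\ref{lem:basic}(c), $C$ becomes reduced when the scheduled kings are
named.

We claim that a world of $C$ with the refined type of $w$ has the $d$-class of
$w$, for every finite $d$ not exceeding the level of $w$. We use induction on
$d$, and we may assume that the two worlds have the same refined profile. The
step is immediate if $w$ is a king with $\mu(w)<d$. In every other case, all
successors of $w$ have level at least $d-1$, so the inductive hypothesis applies
to them. The successors of a source of $x$ have level at least $\mu(x)-1$, and
each source has its own refined type. So $C$ also contains worlds with the same
$\mu(x)$-cells as the sources of $x$. From now on these worlds of $C$ are the
sources, and types and kings are again the original ones.

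\smallskip\noindent\emph{Removing the names.}
We treat the scheduled kings in order of non-increasing $\mu$. Just before we
treat $x$, with $\mu(x)=n$, we will have a replica $G$ of $M$ such that
\begin{itemize}
\item $G$ contains the worlds of $C$ and gives them the same $n$-classes as $C$
does,
\item $G$ becomes reduced when $x$ and the other untreated scheduled kings are
named.
\end{itemize}
Initially $G=C$. While we treat $x$, bisimilarity refers to the colouring in
which only the other untreated scheduled kings are named, and classes refer to
the original colouring. All kings scheduled before time $n$ are still named, so
bisimilar worlds have the same $n$-class. We will add worlds and change the
edges leaving $x$ so that $x$ and all new worlds become solitary, while the old
worlds keep their $n$-classes. By Lemma~\ref{lem:basic}(c), this maintains both
properties.

By a cell we now mean an $(n-1)$-cell. For each cell of a king or of a world of
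$W_x$, fix a world of $C$ in this cell, which exists by the claim. An
\emph{imitation} of $w\in W_x\cup\{x\}$ is a world of the type of $w$ which has,
for each edge $w\to_r v$ of $M$, an $r$-edge to the fixed world in the cell of
$v$. We allow further $r$-edges to worlds of $C$ in this cell, and to imitations
of worlds in this cell. Suppose that we add imitations of worlds of $W_x$ to $G$
and turn $x$ into an imitation of itself. The result is a replica. By induction
on $d\leq n$, the old worlds keep their $d$-classes, and an imitation of $w$ has
the $d$-class that $w$ has in $M$.

A \emph{route} is a sequence $x=w_0,w_1,\dots,w_j$ with $w_1,\dots,w_j\in W_x$,
in which each world but the last has a successor in the cell of the next one.
Every free walk from $x$ is a route. If two worlds on a route have the same
cell, we can shorten it by omitting the first of them and all worlds between
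them.

Suppose that $x$ satisfies Condition (Jump). Take a route to the cell of the
sources with $j\leq|C|$, and imitate $w_0,\dots,w_{j-1}$, linking each imitation
to the next. Give the last imitation $e$, which may be $x$ itself, further edges
to a set $X$ of sources. No $n$-class depends on $X$. Apart from $X$, the world
$e$ has at most $m$ successors with the $(n-1)$-class of the sources, namely one
for each type. So the set of $n$-classes seen by $e$ takes at least $2^{K-m}$
values as $X$ varies. Provided that the graph has fewer than $2^{K-m}$ worlds,
we can choose $X$ so that no other world sees the same set. Then $e$ is
solitary, and so are $x$ and the other imitations, by
Lemma~\ref{lem:basic}(b).

Suppose instead that $x$ satisfies Condition (Deep) with a type $t$. This
condition failed at time $n-1$, or else $n=1$, so the worlds of type $t$ in
$W_x$ lie in fewer than $L$ cells. Since $t$ is $x$-deep, some free walk from
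$x$ visits one of these cells twice. This gives a route with $j\leq2|C|$ in
which $w_j$ has type $t$ and has the cell of $w_i$, for some $0<i<j$. Imitate
$w_0,\dots,w_{j-1}$, link each imitation to the next, and link the last one to
the imitation of $w_i$. We obtain a lasso of type $t$ at $x$. The sources have
distinct $n$-classes, so they are pairwise non-bisimilar, and
Lemma~\ref{lem:lasso} gives the required graph. It preserves $n$-classes
computed with the names, and hence also those computed without them.

\smallskip\noindent\emph{Size.}
After at most $m$ steps we have a reduced replica of $M$. Each step multiplies
the size by $O(m)$ and adds $O(n^*)$ worlds. So all graphs in the construction
have at most $K^{p(m)}$ worlds, for a polynomial $p$ which does not depend on
$K$. We choose $K\geq L$, polynomial in $m$, with $2^{K-m}>K^{p(m)}$. This meets
the proviso above and gives the stated bound. \qed
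\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We now return to formulas. The first result shows that several readings of
`every world can be identified' lead to the same decidable problem.

\begin{theorem}\label{thm:main}
For an \MLCi-formula $\varphi$ and a vocabulary $\Sigma$, the following are
equivalent:
\begin{enumerate}
\item $\varphi$ is satisfiable in a model whose $\Sigma$-graph is reduced;
\item $\varphi$ is satisfiable in a $\Sigma$-described model;
\item $\varphi$ is satisfiable in a finite $\Sigma$-described model of size at
most doubly exponential in $|\varphi|+|\Sigma|$.
\end{enumerate}
In particular, described satisfiability is decidable in \NTWO.
\end{theorem}
\begin{proof}
The implications from 3 to 2 and from 2 to 1 are clear. Given a model as in 1,
apply Theorem~\ref{thm:general} to its $\varphi$-typed $\Sigma$-graph, and then
Lemma~\ref{lem:transfer}. We obtain a model of doubly exponential size in which
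$\varphi$ is satisfied and whose $\Sigma$-graph is reduced. Being finite, it is
$\Sigma$-described. The algorithm guesses such a model. Model checking and
computing bisimilarity take polynomial time in its size. \qed
\end{proof}

Call $\varphi$ \emph{transparent} for $\Sigma$ if $\psi$ is a $\Sigma$-formula
in each of its subformulas $@_\psi\chi$, and $n=1$ in each of its subformulas
$\exists_{\geq n}\psi$. Private symbols may occur anywhere else, including under
$\A$. For such formulas the kings have public descriptions from the start, which
saves an exponential.

The lower bound uses an idea familiar from set constraints. In a described
model, a world without successors is determined by its public variables, so such
worlds act as exponentially many nominals.

\begin{theorem}\label{thm:nexp}
If a formula transparent for $\Sigma$ has a $\Sigma$-described model, then it
has one of exponential size. Described satisfiability of transparent formulas is
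\NEXPT-complete. It is \NEXPT-hard already for basic modal formulas with one
relation symbol.
\end{theorem}
\begin{proof}
Let $\M$ be a $\Sigma$-described model satisfying a transparent $\varphi$. In
the $\varphi$-typing, each king is the only world satisfying some
$\Sigma$-formula which is a subformula of $\varphi$. Name all kings and delete
their outgoing edges. The graph remains reduced, and
Theorem~\ref{thm:closed} gives a reduced replica of it of exponential size.
Restore the colours of the kings, and give them edges according to their
original profiles. By Lemma~\ref{lem:transfer} we obtain a model satisfying
$\varphi$ in which each king has its original $\Sigma$-description, and so is
solitary. By Lemma~\ref{lem:basic}(c), the $\Sigma$-graph of this model is
reduced. This proves the size bound and membership in \NEXPT.

For hardness, we reduce from tiling the $2^n\times2^n$ torus with the first $n$
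tiles of the bottom row prescribed, which is \NEXPT-complete~\cite{bgg}. Let
$\Sigma$ consist of the relation symbol and $2n$ variables encoding a position
$(i,j)$ in binary. Tiles are represented by private variables. The formula
states the following.
\begin{itemize}
\item Every position occurs at some world $2n$ steps from the current one. This
is expressed by the standard formula forcing a binary tree~\cite{bdv}.
\item For each world $2n$ steps away, with position $(i,j)$, the positions of
its successors are exactly $(i,j)$, $(i+1,j)$, and $(i,j+1)$, modulo $2^n$.
\item Each of these successors satisfies $\Box\bot$ and carries exactly one
tile, which is the prescribed one if there is such. The tiles of the successors
at $(i,j)$ match those at $(i+1,j)$ horizontally and those at $(i,j+1)$
vertically.
\end{itemize}
The three positions are told apart by the lowest bits of their coordinates, and
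each bit of $i+1$ is given by a short Boolean formula in the bits of $i$. So a
basic modal formula of polynomial size suffices.

In a $\Sigma$-described model there is at most one world without successors for
each position, and the tiles of these worlds form a tiling. Conversely, given a
tiling, take one such world for each position, and attach these worlds to the
leaves of a complete binary tree of depth $2n$. Each node of the tree carries
the bits chosen on the way to it, and zeros elsewhere. Each world is then
described by its height and its position. \qed
\end{proof}

\section{Expressing Describability}\label{sec:twins}

So far we have required descriptions for all worlds. A specification may instead
require them for some worlds and forbid them for others. To express this, we
relativise the difference modality to a vocabulary. Over finite models, let
\[
\M,w\models\D_\Sigma\psi\quad\text{iff}\quad
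\text{some $v\neq w$ in $\psi^\M$ satisfies the same $\Sigma$-formulas as $w$.}
\]
Here $\Sigma$-formulas are those of \MLCi{}, so the condition on $v$ and $w$ is
bisimilarity in the $\Sigma$-graph. The formula $\neg\D_\Sigma\top$ says that
the current world has a $\Sigma$-description. For instance,
\[
\A(\mathit{book}\to\neg\D_\Sigma\top)\land
@_{\mathit{referee}}\D_\Sigma\top
\]
says that every book can be identified in public terms, but the referee cannot.

\begin{theorem}\label{thm:twin}
Given a vocabulary $\Sigma$ and a formula of \MLCi{} extended with $\D_\Sigma$,
it is decidable in \NTHREE{} whether the formula has a finite model.
\end{theorem}
\begin{proof}
Let $\M$ be a finite model satisfying $\varphi$, with its $\varphi$-typing
defined as before. Let $Q$ be the quotient of its $\Sigma$-graph by
bisimilarity, which is reduced. As the type of a world of $Q$, that is, of a
bisimilarity class, take the function which gives, for each $\varphi$-type
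$\tau$, the number of worlds of type $\tau$ in the class, truncated at $2$. The
kings of $Q$ are the classes containing a king. There are at most doubly
exponentially many types, so by Theorem~\ref{thm:general} the graph $Q$ has a
reduced replica $G$ of triply exponential size.

We define a model $\M'$. Its worlds are the triples $(g,\tau,i)$, where $g$ is a
world of $G$ of some type $f$, and $1\leq i\leq f(\tau)$. Variables are
interpreted according to $\tau$. There is an $r$-edge from $(g,\tau,i)$ to
$(g',\tau',i')$ if $\M$ has an $r$-edge from a world of type $\tau$ to one of
type $\tau'$ and, in case $r$ is public, also $g\to_r g'$.

The projection from the $\Sigma$-graph of $\M'$ to $G$ is a bisimulation.
Indeed, consider $(g,\tau,i)$ and an edge $g\to_r g'$. Take a class with the
profile of $g$, and a world of type $\tau$ in it. This world has an
$r$-successor, of some type $\tau'$, in a class with the type of $g'$. Hence
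$(g,\tau,i)\to_r(g',\tau',1)$. Since $G$ is reduced, two worlds of $\M'$ are
bisimilar exactly when they have the same first component.

By induction, $(g,\tau,i)$ satisfies the same subformulas of $\varphi$ as the
worlds of type $\tau$ in $\M$. A witness for a public diamond is found from a
class with the profile of $g$. Private diamonds, $@$, and $\exists_{\geq n}$ are
handled as in Lemma~\ref{lem:transfer}, since all $\varphi$-types occur in
$\M'$, and those of kings occur once. The truth of $\D_\Sigma\psi$ is determined
by $\tau$ and the type of $g$, in the same way in both models. So $\varphi$ has
a model of triply exponential size, which can be guessed and checked. \qed
\end{proof}

One application concerns eliminating private variables altogether. In modal
logic with the universal modality it is undecidable whether some substitution
makes a formula valid~\cite{unif}. For satisfiability we obtain the following.

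\begin{corollary}
Given an \MLCi-formula $\varphi$ and a vocabulary $\Sigma$, it is decidable
whether $\Sigma$-formulas can be substituted for the private variables of
$\varphi$ so that the result is satisfiable.
\end{corollary}
\begin{proof}
Every typed graph has a replica with one world of each type. So, by
Lemma~\ref{lem:transfer}, satisfiable formulas have finite models. In a finite
model, the sets defined by $\Sigma$-formulas are exactly the unions of
bisimilarity classes. Hence the substitution exists if and only if
$\varphi\land\bigwedge_p\A(p\to\neg\D_\Sigma\neg p)$ has a finite model, where
$p$ ranges over the private variables of $\varphi$. \qed
\end{proof}

The restriction to one vocabulary in Theorem~\ref{thm:twin} is necessary. To
show this, we pass rows of a tiling back and forth between two observers, as
Halpern and Vardi~\cite{hv} did with configurations in logics of knowledge and
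time.

\begin{theorem}\label{thm:two}
Finite satisfiability is undecidable for the basic modal language extended with
$\A$, $\D_{\Sigma_1}$, and $\D_{\Sigma_2}$, where $\Sigma_1$ and $\Sigma_2$ are
part of the input.
\end{theorem}
\begin{proof}
Given a finite set of tiles, take variables $a_\theta$ and $b_\theta$ for each
tile $\theta$, and a further variable $f$. Let $\Sigma_1$ consist of the
relation symbol and all $a_\theta$, and $\Sigma_2$ of the relation symbol and
all $b_\theta$. Our formula states that in every world:
\begin{itemize}
\item there is exactly one $a$-tile and exactly one $b$-tile, and there is a
successor;
\item every successor has the same value of $f$, and its $a$-tile and $b$-tile
fit to the right of the current $a$-tile and $b$-tile, respectively;
\item if $f$ holds, then the $b$-tile fits above the $a$-tile, and
$\D_{\Sigma_2}\neg f$ holds;
\item if $f$ fails, then the $a$-tile fits above the $b$-tile, and
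$\D_{\Sigma_1}f$ holds.
\end{itemize}
In a finite model of this formula, take an infinite walk on which $f$ holds. Its
$a$-tiles and $b$-tiles form rows $0$ and $1$ of a tiling. By bisimilarity,
there is a walk with the same $b$-tiles on which $f$ fails, and its $a$-tiles
form row $2$. Continuing in this way, we tile $\N\times\N$.

Conversely, suppose that the tiles admit a doubly periodic tiling. Then they
tile a torus of even height. Take its positions as worlds, with edges
$(i,j)\to(i+1,j)$, and let $f$ hold if $j$ is even. The world $(i,j)$ carries
the tiles at $(i,j)$ and $(i,j+1)$: the one from the even row is its $a$-tile,
and the other is its $b$-tile. Then $(i,j)$ and $(i,j+1)$ are bisimilar with
respect to $\Sigma_2$ if $j$ is even, and with respect to $\Sigma_1$ if $j$ is
odd. So we have a finite model of the formula.

The theorem follows because the tile sets which admit a doubly periodic tiling
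and those which do not tile $\N\times\N$ are recursively inseparable, by a
theorem of Gurevich and Koryakov (see~\cite{bgg}). \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that one can decide whether a modal specification, with definite
descriptions and global counting, is compatible with every world having a
description over a given vocabulary. Although the depth of descriptions is
unbounded, a finite model of doubly exponential size always suffices. For
transparent formulas the problem is \NEXPT-complete. Over finite models, the
existence of descriptions can be made part of a decidable language, as long as
only one vocabulary is involved.

Three questions remain open. The first is whether the \NEXPT{} upper bound
extends to all formulas. The second is whether decidability survives when
descriptions may use converse or graded modalities. The third concerns infinite
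models in which only some worlds have descriptions. These behave differently
from finite ones: a finite model cannot have exactly one world without a
description, whereas the natural numbers under the predecessor relation,
together with a separate reflexive point and no public variables, do.

\end{document}
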